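\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Vote}{\mathtt{Vote}}
\newcommand{\GSBM}{\mathrm{GSBM}}

\begin{document}

\title{A Short Proof of Exact Recovery in the Geometric SBM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Geometric Stochastic Block Model (GSBM), the points of a Poisson process carry hidden binary labels, and nearby points are joined with a probability that depends on whether their labels agree. Gaudio, Niu, and Wei proved that the labels can be recovered exactly, in linear time, everywhere above the information-theoretic threshold. We give a short, self-contained proof of their theorem, for all dimensions and all edge probabilities in $[0,1]$. Earlier proofs follow a label propagation algorithm step by step and bound its errors conditionally on the past. We instead use one union bound to show that every two mutually visible sets of $(\log n)^{0.6}$ or more vertices favor the true labels. On this event, initialization and propagation are correct deterministically. An elementary argument with fully occupied grid slices shows that the propagation reaches every vertex.
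\end{abstract}

\section{Introduction}

The Stochastic Block Model (SBM) \cite{HLL} is the standard setting for the study of community recovery. Its geometric version, the GSBM of Sankararaman and Baccelli \cite{SB}, places the vertices in space and allows edges only between nearby vertices. For logarithmic degrees, Abbe, Baccelli, and Sankararaman \cite{ABS} found a condition under which exact recovery is impossible, and conjectured that it is sharp. Gaudio, Niu, and Wei \cite{GNW} proved the conjecture, with a necessary correction in dimension one. Their algorithm cuts space into blocks, labels one block, and passes labels from block to block (Phase I). It then relabels each vertex from its whole neighborhood (Phase II).

We keep this plan and give a simpler proof that it works. Most of the effort in \cite{GNW} goes into Phase I. The first block is handled by common-neighbor counts. For each later block, one conditions on the configuration of its parent, bounds the error probability of a vertex, dominates the number of errors by a binomial variable, and chains these estimates along a tree. Later proofs \cite{AKL,GG,GJ,HOS} also analyze the propagation as a random process. Our proof differs in three ways.

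\begin{enumerate}
\item \emph{The algorithm is analyzed deterministically.} Two mutually visible sets of $M$ vertices share $M^2$ independent observations. When $M$ is somewhat larger than $\sqrt{\log n}$, this is enough for a union bound over all such pairs of sets in the graph (Lemma \ref{lem:sets}). The bound then applies to the set of mistakes in a block, however that set depends on the data. It settles both the first block and the propagation, and we never estimate the probability that Phase I mislabels a given vertex.

\item \emph{Connectivity needs no analysis of clusters.} To show that labels can travel everywhere, \cite{GNW} studies the cluster of sparse blocks surrounding a component of arbitrary shape. We observe that, by the pigeonhole principle, every block is enclosed in a box whose sides contain no sparse block. It then suffices to look at two extreme blocks inside the box (Proposition \ref{prop:connected}).

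\item \emph{There are no constants to balance.} Our blocks have volume $o(\log n)$, so rounding to the grid and the mistakes of Phase I each cost only a factor $n^{o(1)}$. The algorithm has no tuning parameter and does not need to know the intensity of the process.
\end{enumerate}

The running time is still $O(n\log n)$, the order of the number of edges. The only probabilistic inequalities we use are those of Markov and Chebyshev and the union bound.

\paragraph*{Notation and organization.}
Logarithms are natural, and $\ell=\log n$. Asymptotic notation refers to $n\to\infty$ with the other parameters fixed, and $n$ is always assumed to be large. ``With high probability'' means with probability $1-o(1)$.

Section \ref{sec:model} states the theorem and Section \ref{sec:algorithm} gives the algorithm. Sections \ref{sec:phase1} and \ref{sec:phase2} analyze its two phases. Section \ref{sec:related} records the sources of the ideas we borrow, and Section \ref{sec:conclusion} concludes.

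\section{Model and main results}\label{sec:model}

\begin{definition}[\cite{SB,ABS}]
Fix $\lambda>0$, $d\in\mathbb{N}$, and distinct $a,b\in[0,1]$. A graph $G=(V,E)\sim\GSBM(\lambda,n,a,b,d)$ is generated as follows.
\begin{enumerate}
\item $V$ is a Poisson process of intensity $\lambda$ on the $d$-dimensional torus of side $n^{1/d}$. Two distinct vertices are \emph{visible} to each other if their Euclidean distance on the torus is at most $r=\ell^{1/d}$.
\item The vertices receive independent uniform labels $\sigma_0(u)\in\{\pm1\}$.
\item Given $V$ and $\sigma_0$, each visible pair is an edge independently, with probability $a$ if its labels agree and $b$ if they differ. There are no other edges.
\end{enumerate}
\end{definition}

An estimator sees the graph and the locations. It achieves \emph{exact recovery} if with high probability it equals $\sigma_0$ or $-\sigma_0$. It achieves \emph{almost exact recovery} if with high probability it agrees with one of them on a $1-o(1)$ fraction of $V$. Let $\nu_d$ be the volume of the unit ball in $\mathbb{R}^d$, so that $\nu_1=2$, and put
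\[
I=1-\sqrt{ab}-\sqrt{(1-a)(1-b)}\in(0,1].
\]
Our goal is the main theorem of Gaudio, Niu, and Wei, together with their bound on the running time.

\begin{theorem}[Achievability; Theorem 2.2 in \cite{GNW}]\label{thm:exact}
Suppose that $\lambda\nu_d I>1$, and if $d=1$ suppose also that $\lambda>1$. Then a polynomial-time algorithm achieves exact recovery in $\GSBM(\lambda,n,a,b,d)$. Its running time is $O(n\log n)$ with high probability.
\end{theorem}

The theorem is sharp: exact recovery is impossible if $\lambda\nu_dI<1$, or if $d=1$ and $\lambda<1$ (\cite[Theorem 3.7]{ABS} and \cite[Theorem 2.3]{GNW}). We neither use nor reprove this converse.

The proof also gives the almost exact recovery theorem of \cite{GNW}. Let $\kappa=\lambda$ if $d=1$, and $\kappa=\lambda\nu_d$ if $d\ge2$. Since $I\le1$, the hypotheses of Theorem \ref{thm:exact} imply $\kappa>1$.

\begin{theorem}[Theorem 2.4 in \cite{GNW}]\label{thm:almost}
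If $\kappa>1$, then a polynomial-time algorithm achieves almost exact recovery in $\GSBM(\lambda,n,a,b,d)$.
\end{theorem}

\section{Exact recovery algorithm}\label{sec:algorithm}

Let $\cN(u)$ be the set of vertices visible to $u$. Two sets $S,T\subseteq V$ are \emph{mutually visible} if they are disjoint and $T\subseteq\cN(u)$ for every $u\in S$.

\subsection{Blocks and votes.}

Let $m=\lfloor(n/\ell^{0.8})^{1/d}\rfloor$. Cut the torus into $m^d\le n$ cubes of side $s=n^{1/d}/m$, called \emph{blocks}, and index them by $\Z_m^d$. Let $V_x$ be the set of vertices in block $x$. The sizes $|V_x|$ are independent Poisson variables with mean
\[
\mu=\lambda s^d=(\lambda+o(1))\,\ell^{0.8}.
\]
Block $x$ is \emph{occupied} if $|V_x|\ge\ell^{0.7}$. Blocks $x$ and $y$ are \emph{adjacent} if $y\in x+U$, where
\[
U=\{z\in\Z^d: 0<\|z\|_2\le R\},\qquad R=r/s-\sqrt d .
\]
Note that $R\to\infty$. Two vertices in the same block or in adjacent blocks are at distance at most $s(R+\sqrt d)=r$, so they are visible to each other. The \emph{visibility graph} $H$ consists of the occupied blocks with this adjacency relation.

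In the other direction, if $u\in V_x$, then $\cN(u)$ lies in the blocks $x+z$ with $\|z\|_\infty\le\lceil r/s\rceil$. We call these the blocks \emph{around} $x$. Their number is $J=O(\ell^{0.2})$.

Let $\varepsilon=1/\ell$. Give each visible pair $\{u,v\}$ the weight
\[
W_{uv}=\frac12\log\frac{a+\varepsilon}{b+\varepsilon}\quad\text{if }\{u,v\}\in E,
\qquad
W_{uv}=\frac12\log\frac{1-a+\varepsilon}{1-b+\varepsilon}\quad\text{if }\{u,v\}\notin E .
\]
This is half the log-likelihood ratio, smoothed so that it stays finite when $a$ or $b$ is $0$ or $1$. In all cases $2|W_{uv}|\le L:=\log(1+\ell)$. For $T\subseteq\cN(u)$ and a labeling $\sigma$ of $T$, define
\[
\Vote(u,T,\sigma)=\operatorname{sign}\Big(\sum_{v\in T}W_{uv}\,\sigma(v)\Big),\qquad \operatorname{sign}(0)=1 .
\]

\subsection{Exact recovery for all $d$.}

\begin{algo}\label{alg}
The input is $G$, with its locations, and the parameters $n,a,b$. The output is $\widetilde\sigma$.

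\smallskip\noindent\textbf{Phase I:}
\begin{enumerate}
\item Return \texttt{FAIL} unless $\ell^{0.7}\le|V_0|\le\ell$.
\item Run a breadth-first search on the blocks, starting from block $0$ and continuing only from occupied blocks. Return \texttt{FAIL} if some block is not reached. Otherwise every block $x\ne0$, occupied or not, has an occupied parent $p(x)$ adjacent to it.
\item By exhaustive search, let $\widehat\sigma\colon V_0\to\{\pm1\}$ maximize $F(\sigma)=\sum_{\{u,v\}\subseteq V_0}W_{uv}\,\sigma(u)\sigma(v)$.
\item For each $x\neq0$ in the order of the search, and each $u\in V_x$, set $\widehat\sigma(u)=\Vote(u,V_{p(x)},\widehat\sigma)$.
\end{enumerate}
\textbf{Phase II:}
\begin{enumerate}
\setcounter{enumi}{4}
\item For each $u\in V$, set $\widetilde\sigma(u)=\Vote(u,\cN(u),\widehat\sigma)$.
\end{enumerate}
\end{algo}

Sorting the vertices into blocks takes $O(n+|V|)$ operations. Step 2 takes $O(m^d|U|)=o(n)$, and Step 3 takes $O(2^\ell\ell^2)=o(n)$. Each $u\in V_x$ requires at most two votes, and a vote is computed by scanning the edges at $u$ and the vertices in the blocks around $x$. So the running time is always polynomial in $n+|V|$, and it is $O(n\log n)$ on the event of Lemma \ref{lem:counts} below.

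\subsection{Proof outline.}

For mutually visible sets $S$ and $T$, define the \emph{evidence}
\[
Z(S,T)=\sum_{u\in S}\sum_{v\in T}Z_{uv},\qquad\text{where } Z_{uv}=\sigma_0(u)\sigma_0(v)W_{uv},
\]
and write $Z(u,T)$ for $Z(\{u\},T)$. Positive evidence means that the observations between $S$ and $T$ favor the true labels. Apart from routine bounds on vertex counts, we need three properties of the input. None of them refers to the estimated labels.
\begin{itemize}
\item Unoccupied blocks are locally rare (Lemma \ref{lem:windows}). Hence Step 2 reaches every block.
\item Any two large mutually visible sets have large evidence (Lemma \ref{lem:sets}). Hence Steps 3 and 4 make $O(\ell^{0.6})$ mistakes in each block, and so $O(\ell^{0.8})$ in each $\cN(u)$.
\item Every vertex has $Z(u,\cN(u))>\ell^{0.9}$ (Lemma \ref{lem:margin}). Hence these mistakes cannot change a vote in Step 5.
\end{itemize}

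\section{Phase I: Proof of almost exact recovery}\label{sec:phase1}

In this section we assume only that $\kappa>1$. We start with three facts that serve both phases.

\begin{lemma}[Vertex counts]\label{lem:counts}
Let $\Delta=2J\mu+2\ell=O(\ell)$. With high probability, $\lambda n/2\le|V|\le2\lambda n$, $\ell^{0.7}\le|V_0|\le\ell$, and for every $x$ the blocks around $x$ contain at most $\Delta$ vertices in total. In particular, $|\cN(u)|\le\Delta$ for all $u$.
\end{lemma}

\begin{proof}
The first two claims follow from Chebyshev's inequality. The number $Y$ of vertices in the blocks around $x$ is Poisson with mean $J\mu$, so $\pr(Y>\Delta)\le e^{-\Delta}\,\E e^Y=e^{(e-1)J\mu-\Delta}\le n^{-2}$. Now sum over $x$.
\end{proof}

\begin{lemma}[Bhattacharyya bound]\label{lem:tail}
Let
\[
\rho=\sqrt{(a+\varepsilon)(b+\varepsilon)}+\sqrt{(1-a+\varepsilon)(1-b+\varepsilon)}=1-I+o(1).
\]
Given $V$ and $\sigma_0$, for any fixed mutually visible sets $S,T$ and any real $t$,
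\[
\pr\big(Z(S,T)\le t\mid V,\sigma_0\big)\le e^{t}\rho^{|S||T|}.
\]
\end{lemma}

\begin{proof}
If $\sigma_0(u)=\sigma_0(v)$, then
\[
\E\big[e^{-Z_{uv}}\mid V,\sigma_0\big]=a\sqrt{\frac{b+\varepsilon}{a+\varepsilon}}+(1-a)\sqrt{\frac{1-b+\varepsilon}{1-a+\varepsilon}}\le\rho .
\]
If the labels differ, the same holds with $a$ and $b$ exchanged. The $Z_{uv}$ are conditionally independent, so the claim is Markov's inequality for $e^{-Z(S,T)}$.
\end{proof}

\begin{lemma}[Wrong votes]\label{lem:vote}
Let $\theta\in\{\pm1\}$ and $T\subseteq\cN(u)$, and let $\sigma\colon T\to\{\pm1\}$ differ from $\theta\sigma_0$ on at most $j$ vertices. If $\Vote(u,T,\sigma)\ne\theta\sigma_0(u)$, then $Z(u,T)\le Lj$.
\end{lemma}

\begin{proof}
Let $T'\subseteq T$ be the set where $\sigma\neq\theta\sigma_0$. Since the vote is wrong,
\[
0\ge\theta\sigma_0(u)\sum_{v\in T}W_{uv}\,\sigma(v)=Z(u,T)-2Z(u,T')\ge Z(u,T)-Lj.\qedhere
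\]
\end{proof}

\subsection{Connectivity of the visibility graph.}

Let $K=\lfloor R\rfloor$ if $d=1$, and $K=|U|$ if $d\ge2$. In both cases $\lfloor R\rfloor\le K\le|U|$. Since $R\to\infty$, we have $|U|=(\nu_d+o(1))R^d$ and $(Rs)^d=(1+o(1))\ell$. Therefore
\begin{equation}\label{eq:K}
K\mu=(\kappa+o(1))\,\ell .
\end{equation}
The \emph{window} at $x$ is the set of blocks $Q_x=x+\{-K,\dots,K\}^d$. As $K=O(\ell^{0.2})=o(m)$, a window does not wrap around the torus.

\begin{lemma}\label{lem:windows}
With high probability, every window contains fewer than $K$ unoccupied blocks.
\end{lemma}

\begin{proof}
A block is unoccupied with probability
\[
e^{-\mu}\sum_{j<\ell^{0.7}}\frac{\mu^j}{j!}\le e^{1-\mu}\mu^{\ell^{0.7}}=e^{-(1-o(1))\mu}.
\]
There are at most $n(2K+1)^{dK}=ne^{o(K\mu)}$ ways to choose a window and $K$ distinct blocks in it. By independence and \eqref{eq:K}, the probability that some choice gives $K$ unoccupied blocks is at most $ne^{-(1-o(1))K\mu}=n^{1-\kappa+o(1)}=o(1)$.
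\end{proof}

\begin{proposition}\label{prop:connected}
Suppose that every window contains fewer than $K$ unoccupied blocks. Then every block is adjacent to an occupied block, and $H$ is connected.
\end{proposition}

\begin{proof}
The set $x+U$ lies in $Q_x$ and has at least $K$ elements, which gives the first claim. If $d=1$, then one of $x+1,\dots,x+K$ is occupied for every $x$. So each occupied block is adjacent to the next one around the circle, and $H$ is connected.

Let $d\ge2$. A \emph{slice} of a window is the subset obtained by fixing one coordinate. A \emph{wall} is a slice all of whose blocks are occupied. Parallel slices are disjoint, so any $K$ parallel slices of a window include a wall.

\emph{All walls lie in one component of $H$.} Each wall is connected, because $U$ contains the unit vectors $\pm e_i$. A window has walls in each of the $d\ge2$ directions, and any two of its walls in different directions intersect. So all walls of one window lie in the same component. The windows $Q_x$ and $Q_{x+e_i}$ share $2K$ parallel slices, and hence a wall. So this component is the same for all windows. Call it $C$.

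\emph{Every occupied block lies in $C$.} Suppose that $x$ is occupied and $x\notin C$, and regard $Q_x$ as a subset of $\Z^d$. In each coordinate direction, $Q_x$ has $K$ slices on either side of $x$, so we can choose a wall on either side. Let $B$ be the box of blocks lying strictly between these $d$ pairs of walls. Let $X$ be the set of occupied blocks in $B\setminus C$. It contains $x$.

We claim that $y+U\subseteq B$ for every $y\in X$. Otherwise, for some $z\in U$ and some $i$, the coordinate $y_i+z_i$ reaches or passes one of the chosen walls. Changing only the $i$th coordinate of $y$, by at most $|z_i|\le R$, then gives a block of that wall. So $y$ is adjacent to a block of $C$, contrary to $y\notin C$. This proves the claim. As no block adjacent to $y$ is in $C$, it follows that every occupied block in $y+U$ belongs to $X$.

Order $\Z^d$ lexicographically, and let $y^-$ and $y^+$ be the first and last elements of $X$. Since $U=-U$, exactly $K/2$ blocks of $y^-+U$ come before $y^-$, and exactly $K/2$ blocks of $y^++U$ come after $y^+$. These $K$ blocks are distinct and lie outside $X$, so they are unoccupied. They all lie in $B\subseteq Q_x$, a contradiction.
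\end{proof}

\subsection{Evidence between large sets.}

Let $M=\lceil\ell^{0.6}\rceil$. The next lemma is all that Phase I needs to know about the edges.

\begin{lemma}\label{lem:sets}
With high probability, all mutually visible sets $S,T$ with $|S|,|T|\ge M$ satisfy
\begin{equation}\label{eq:sets}
Z(S,T)>\tfrac{I}{2}\,|S||T| .
\end{equation}
\end{lemma}

\begin{proof}
The ratio $Z(S,T)/(|S||T|)$ is the average of $Z(S',T')/M^2$ over all $M$-element subsets $S'\subseteq S$ and $T'\subseteq T$. So it suffices to treat $|S|=|T|=M$.

Condition on $V$ and $\sigma_0$, with $V$ as in Lemma \ref{lem:counts}. We can specify $(S,T)$ by choosing one vertex $u$ of $S$, then $T$ inside $\cN(u)$, and then $S$ inside $\cN(v)$, where $v$ is any fixed vertex of $T$. So there are at most $|V|\Delta^{2M}=e^{O(\ell)}$ pairs. By Lemma \ref{lem:tail} and the inequality $\rho\le e^{\rho-1}$, each pair violates \eqref{eq:sets} with probability at most
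\[
\exp\big((I/2+\rho-1)M^2\big)=\exp\big(-(I/2-o(1))\,\ell^{1.2}\big).
\]
A union bound completes the proof.
\end{proof}

\subsection{Labeling the blocks.}

\begin{theorem}\label{thm:phase1}
On the events of Lemmas \ref{lem:counts}, \ref{lem:windows}, and \ref{lem:sets}, Algorithm \ref{alg} does not return \texttt{FAIL}, and there is $\theta\in\{\pm1\}$ such that $\widehat\sigma$ differs from $\theta\sigma_0$ on fewer than $M$ vertices of each block.
\end{theorem}

\begin{proof}
Step 1 succeeds by Lemma \ref{lem:counts}, and Step 2 by Proposition \ref{prop:connected}. We use induction in the order of the search.

\emph{The initial block.} Let $S=\{u\in V_0:\widehat\sigma(u)\ne\sigma_0(u)\}$. Since $\widehat\sigma$ maximizes $F$,
\[
2Z(S,V_0\setminus S)=F(\sigma_0)-F(\widehat\sigma)\le0 .
\]
By \eqref{eq:sets}, either $S$ or $V_0\setminus S$ has fewer than $M$ elements. Take $\theta=1$ if $|S|<M$, and $\theta=-1$ otherwise.

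\emph{Propagation.} Let $x\ne0$, $T=V_{p(x)}$, and $S=\{u\in V_x:\widehat\sigma(u)\neq\theta\sigma_0(u)\}$. By induction, $T$ contains fewer than $M$ mistakes. Summing Lemma \ref{lem:vote} over $u\in S$ gives
\[
Z(S,T)\le LM|S|\le\tfrac I2\,|S||T| ,
\]
because $LM=o(\ell^{0.7})$ and $|T|\ge\ell^{0.7}$. Since $|T|\ge M$, \eqref{eq:sets} forces $|S|<M$.
\end{proof}

Thus, with high probability, $\widehat\sigma$ makes at most $m^dM=O(n\ell^{-0.2})=o(|V|)$ mistakes. This proves Theorem \ref{thm:almost}.

\section{Phase II: Proof of exact recovery}\label{sec:phase2}

The threshold comes from the following first-moment computation.

\begin{lemma}\label{lem:margin}
If $\lambda\nu_dI>1$, then with high probability $Z(u,\cN(u))>\ell^{0.9}$ for every $u\in V$.
\end{lemma}

\begin{proof}
Given $N=|V|$, the vertices are independent uniform points, so each $|\cN(u)|$ is binomial with parameters $N-1$ and $\nu_d\ell/n$. Put $q=1-(1-\rho)\nu_d\ell/n$. As $N$ is Poisson with mean $\lambda n$,
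\[
\E\sum_{u\in V}\rho^{|\cN(u)|}=\E\big[Nq^{N-1}\big]=\lambda n\,e^{-\lambda n(1-q)}=\lambda\, n^{1-\lambda\nu_d(1-\rho)} .
\]
By Lemma \ref{lem:tail}, the expected number of vertices with $Z(u,\cN(u))\le\ell^{0.9}$ is at most $e^{\ell^{0.9}}$ times this quantity. The product is $n^{1-\lambda\nu_dI+o(1)}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The hypotheses give $\kappa>1$ and $\lambda\nu_dI>1$, so the conclusions of Theorem \ref{thm:phase1} and Lemma \ref{lem:margin} hold together with high probability. Assume that they do, and let $u\in V$. The set $\cN(u)$ meets at most $J$ blocks, so $\widehat\sigma$ differs from $\theta\sigma_0$ on at most $JM$ of its vertices. If $\widetilde\sigma(u)\ne\theta\sigma_0(u)$, then Lemma \ref{lem:vote} gives
\[
Z(u,\cN(u))\le LJM=O(\ell^{0.8}\log\ell),
\]
which contradicts $Z(u,\cN(u))>\ell^{0.9}$. Hence $\widetilde\sigma=\theta\sigma_0$. The running time was bounded in Section \ref{sec:algorithm}.
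\end{proof}

\section{Further related work}\label{sec:related}

The closest work is \cite{GNW}. We take from it the occupied blocks, the visibility graph, propagation along a tree, and the idea of treating the errors of Phase I as a worst-case perturbation in Phase II. Refining an almost exact labeling is a standard method for the SBM \cite{AS,MNS}. Chen, Kamath, Suh, and Tse \cite{CKST} had earlier combined initialization, propagation, and refinement on graphs with locality.

Several of our algorithmic choices appear in extensions of \cite{GNW}. Gaudio, Guan, Niu, and Wei \cite{GGNW} allow more communities and general observations, and label an initial set by exhaustive search; see also \cite{GG}. Avrachenkov, Kumar, and Leskel\"a \cite{AKL} treat general kernels in dimension one. They use the signed log-likelihood vote in both phases, and obtain the margin for Phase II from the Poisson generating functional, much as in Lemma \ref{lem:margin}. Gaudio and Jin \cite{GJ,GJ2} treat distance-dependent models in all dimensions; \cite{GJ} obtains connectivity by a reduction to \cite{GNW}. Hoeneveld, Otto, and Sala \cite{HOS} give an algorithm without blocks which, like ours, labels every vertex before refining. They also take a union bound over possible sets of mistakes, but their sets have constant size and are controlled by iterating conditional error bounds along the run of the algorithm. The results of \cite{AKL,GJ,HOS} concern more general models than ours, but assume bounded likelihood ratios, which excludes edge probabilities equal to $0$ or $1$.

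The tools behind our two main steps are classical. Lemma \ref{lem:sets} is a local, weighted form of the uniform edge distribution of random graphs \cite{KS}. Properties of this kind have long been used to analyze iterative relabeling in planted problems, for example by Alon and Kahale \cite{AK}. For $a=1$ and $b=0$, Theorem \ref{thm:exact} implies that a random geometric graph is connected above its sharp threshold \cite{P97,P03}. Finding empty half-balls at the two extreme points of a small component, as we do at the end of Proposition \ref{prop:connected}, is a familiar device in that subject. The walls take the place of the count of connected boundaries that is usually needed for large components.

\section{Conclusions and future directions}\label{sec:conclusion}

Exact recovery in the GSBM follows from three union bounds on the input and a deterministic induction. Every estimate on the edges was made conditionally on $V$ and $\sigma_0$, so the distribution of the labels played no role. Theorems \ref{thm:exact} and \ref{thm:almost} therefore hold for any labeling fixed before the edges are drawn, even one that depends on the locations.

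The exponents $0.6<0.7<0.8<0.9$ can be replaced by any increasing sequence in $(1/2,1)$. Separating the scales in this way makes the error terms decay slowly, and we make no claim about moderate $n$. We have also used the symmetry between the two communities, which lets a single weight serve for every pair of labels. It would be interesting to know whether an analogue of Lemma \ref{lem:sets} shortens the proofs for the models with several communities in \cite{GGNW,GJ2,HOS}.

\begin{thebibliography}{99}

\bibitem{ABS} E.~Abbe, F.~Baccelli, and A.~Sankararaman. Community detection on Euclidean random graphs. \emph{Information and Inference}, 10(1):109--160, 2021.

\bibitem{AS} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In \emph{FOCS}, 2015.

\bibitem{AK} N.~Alon and N.~Kahale. A spectral technique for coloring random 3-colorable graphs. \emph{SIAM Journal on Computing}, 26(6):1733--1748, 1997.

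\bibitem{AKL} K.~Avrachenkov, B.~R.~V. Kumar, and L.~Leskel\"a. Community detection on block models with geometric kernels. arXiv:2403.02802, version of December 2026.

\bibitem{CKST} Y.~Chen, G.~Kamath, C.~Suh, and D.~Tse. Community recovery in graphs with locality. In \emph{ICML}, 2016. arXiv:1602.03828.

\bibitem{GG} J.~Gaudio and C.~K. Guan. Sharp exact recovery threshold for two-community Euclidean random graphs. arXiv:2501.14830, 2025.

\bibitem{GGNW} J.~Gaudio, C.~Guan, X.~Niu, and E.~Wei. Exact label recovery in Euclidean random graphs. arXiv:2407.11163, 2024.

\bibitem{GJ} J.~Gaudio and A.~Jin. Exact recovery in the geometric SBM. arXiv:2512.22773, 2025.

\bibitem{GJ2} J.~Gaudio and A.~Jin. Exact recovery in the geometric hidden community model. arXiv:2601.17591, 2026.

\bibitem{GNW} J.~Gaudio, X.~Niu, and E.~Wei. Exact community recovery in the geometric SBM. In \emph{SODA}, 2024. arXiv:2307.11196.

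\bibitem{HOS} M.~Hoeneveld, M.~Otto, and R.~Sala. Discretization-free exact recovery in geometric community detection. arXiv:2609.01635, 2026.

\bibitem{HLL} P.~W. Holland, K.~B. Laskey, and S.~Leinhardt. Stochastic blockmodels: First steps. \emph{Social Networks}, 5(2):109--137, 1983.

\bibitem{KS} M.~Krivelevich and B.~Sudakov. Pseudo-random graphs. In \emph{More Sets, Graphs and Numbers}, pages 199--262. Springer, 2006.

\bibitem{MNS} E.~Mossel, J.~Neeman, and A.~Sly. Consistency thresholds for the planted bisection model. In \emph{STOC}, 2015.

\bibitem{P97} M.~D. Penrose. The longest edge of the random minimal spanning tree. \emph{Annals of Applied Probability}, 7(2):340--361, 1997.

\bibitem{P03} M.~D. Penrose. \emph{Random Geometric Graphs}. Oxford University Press, 2003.

\bibitem{SB} A.~Sankararaman and F.~Baccelli. Community detection on Euclidean random graphs. In \emph{SODA}, pages 2181--2200, 2018.

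\end{thebibliography}

\end{document}
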